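# How fast may the barrier parameter decrease in the primal interior-point method for minimax optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal interior-point method of Lukšan, Matonoha and Vlček minimizes a maximum of smooth functions by Newton steps on a barrier function from which the level variable has been eliminated. We ask how fast the barrier parameters $\mu_k$ may decrease when each is used for one step with Armijo backtracking. Suppose that the functions are analytic and bounded below, their maximum has compact level sets, the approximate Hessians of the Lagrangian are bounded, and the Newton matrices are uniformly positive definite. For the logarithmic barrier, we prove that a nonincreasing sequence $\mu_k\to0$ guarantees stationarity of all cluster points if and only if $\sum\sqrt{\mu_k}=\infty$. Thus $\mu_k=k^{-2}$ is allowed, whereas the usual argument needs $\sum\mu_k=\infty$. With $\mu$ fixed, $O(\mu^{-1/2})$ steps give an approximate KKT point from any start, and this order is attained. Neither convexity nor nondegeneracy is needed. At equal accuracy, the worst case is strictly worse for the inverse barrier, for exponential smoothing, and for the logarithmic barrier without the elimination.

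**Keywords:** Minimax optimization, interior-point methods, smoothing methods, barrier parameter, global convergence, Łojasiewicz inequality, worst-case complexity.

## 1 Introduction

We study the minimization of
$$F(x)=\max_{1\le i\le m}f_i(x),\qquad x\in R^n,\tag{1}$$
where the $f_i$ need not be convex. The first assumption below is in force throughout. The second is needed for the main result.

**Assumption 1.** The functions $f_i$ are twice continuously differentiable and have a lower bound $\underline F$. For all $\overline F$ and $r$, their first and second derivatives are bounded within distance $r$ of the level set $\{x:F(x)\le\overline F\}$.

**Assumption 2.** The functions $f_i$ are real analytic, and the level sets of $F$ are compact.

Let $A(x)=[\nabla f_1(x),\dots,\nabla f_m(x)]$ and $e=(1,\dots,1)^T$. A point $x$ is *stationary* if some $u\in R^m$ satisfies the KKT conditions
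$$A(x)u=0,\qquad e^Tu=1,\qquad u\ge0,\qquad u_i(F(x)-f_i(x))=0.\tag{2}$$

Lukšan, Matonoha and Vlček [12] replace $F$ by
$$B(x;\mu)=\min_{z>F(x)}B(x,z;\mu),\qquad B(x,z;\mu)=z+\mu\sum_{i=1}^m\varphi(z-f_i(x)).\tag{3}$$
The level variable $z$ is thus recomputed at every trial point. We admit the following barriers.

**Condition 1.** The function $\varphi$ is twice continuously differentiable on $(0,\infty)$, $\varphi''>0$, and $\varphi'(t)\to0$ as $t\to\infty$. For some $p\ge0$, the product $t^{p+2}\varphi''(t)$ has a finite positive limit as $t\to0$.

After rescaling $\mu$, we take this limit to be 1. The barrier is decreasing, and on every bounded interval $(0,T]$,
$$\varphi''(t)\asymp t^{-p-2},\qquad -\varphi'(t)\asymp t^{-p-1},\qquad |\varphi(t)|\le Ct^{-p}(1+|\log t|),\tag{4}$$
where $\asymp$ denotes equality up to constant factors. All four barriers of [12] are covered. These are B1, $-\log t$; its truncation B2; B3, $\log(1+1/t)$; and B4, $1/t$. The first three have $p=0$ and the last has $p=1$.

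Two scales matter:
$$\tau=\mu^{1/(p+1)},\qquad \ell=\mu^{1/(p+2)}.\tag{5}$$
The first is the order of the complementarity error, so it measures accuracy. The second will turn out to be the guaranteed length of a step in the norm of the Newton matrix.

It is reported in [12] that geometric sequences $\mu_k$ worked badly, and Procedure A of that report uses a harmonic sequence instead. The experiments there also favour B1 over B4 and over exponential smoothing, although all three have Hessians of order $1/\tau$. This suggests a question. *Which sequences $\mu_k$ can be used without any test of centrality, and does the answer depend on the barrier?*

Assume the matrix bounds (7) below and Assumptions 1 and 2. We prove that a nonincreasing sequence $\mu_k\to0$ guarantees stationarity of all cluster points exactly when $\sum\ell_k=\infty$. We call such a sequence *safe*. Table 1 lists the consequences. Its last column counts the iterations with $\|\nabla B\|\ge1/2$ when the parameter is fixed. The upper bounds hold for each problem, with a constant depending on the problem. The lower bounds hold for one strongly convex problem in two variables.

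| Method | $\tau_k=k^{-a}$ is safe exactly for | Worst-case iterations at fixed $\tau$ |
|---|---|---|
| B1, B2, B3 | $0<a\le2$ | $\Theta(\tau^{-1/2})$ |
| B4 | $0<a\le3/2$ | $\Theta(\tau^{-2/3})$ |
| Exponential smoothing, $\tau=\mu$ | $0<a\le1$ | $\tau^{-1}$, up to a logarithm |

Table 1: Safe sequences and iteration counts.

Earlier analyses of barrier and smoothing methods with prescribed parameters, such as [3], [6] and [11], guarantee steps of order $\mu_k$. That argument needs $\sum\mu_k=\infty$. Zhao [17] obtains step-lengths independent of the smoothing parameter, using a majorizing preconditioner in place of the Newton matrix.

For fixed $\mu$, self-concordance gives $O(1/\mu)$ damped Newton steps [13]. Roughly the square root of that bound is known for a different, path-following scheme in the convex self-concordant case [7]. For general smooth constraints, the bounds $O(\mu^{-7/4})$ of [9] and, in the convex case, $O(\mu^{-5/3})$ of [8] concern a stricter gradient tolerance than ours and are not directly comparable. To our knowledge, neither the criterion $\sum\sqrt{\mu_k}=\infty$ nor a square-root bound for plain backtracking Newton steps has appeared before.

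Section 2 states the algorithm, and Section 3 estimates its steps. Section 4 proves convergence, also for less regular functions. Section 5 treats exponential smoothing. Section 6 gives the examples showing sharpness.

## 2 Description of the method

For given $x$ and $\mu$, put
$$s_i=z-f_i(x),\qquad u_i=-\mu\varphi'(s_i),\qquad V_i=\mu\varphi''(s_i).$$
The minimizer $z$ in (3) is the unique root of $e^Tu=1$. By [12, Lemma 2],
$$g=\nabla B=Au,\qquad \nabla^2B=\sum_iu_i\nabla^2f_i+W,\qquad W=\sum_iV_i(\nabla f_i-\tilde g)(\nabla f_i-\tilde g)^T,\tag{6}$$
where $\tilde g=\sum_iV_i\nabla f_i/\sum_iV_i$.

**Algorithm 1.**

**Data:** A point $x_1$, parameters $\overline\mu\ge\mu_1\ge\mu_2\ge\dots>0$, numbers $\beta,\varepsilon_1\in(0,1)$, and bounds $\underline\gamma,\overline\gamma>0$. Set $k=1$.

**Step 1:** *Elimination.* Solve $e^Tu=1$ at $(x_k,\mu_k)$ to obtain $z_k$, $g_k$ and $W_k$.

**Step 2:** *Direction.* Choose a symmetric matrix $G_k$ such that
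$$\|G_k\|\le\overline\gamma,\qquad H_k=G_k+W_k\succeq\underline\gamma I.\tag{7}$$
Set $d_k=-H_k^{-1}g_k$ and $\delta_k=(-g_k^Td_k)^{1/2}$.

**Step 3:** *Line search.* Let $\alpha_k$ be the first number $\alpha$ among $1,\beta,\beta^2,\dots$ with
$$B(x_k+\alpha d_k;\mu_k)\le B(x_k;\mu_k)-\varepsilon_1\alpha\delta_k^2.\tag{8}$$
Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$, and return to Step 1.

This is the iteration of [12], with (7) in place of its restarts and without its step bound. Condition (7) holds for bounded, uniformly positive definite $G_k$. It can also be met by adding a bounded multiple of $I$ to $\sum u_i\nabla^2f_i$. For variable metric updates it is an assumption. Our estimates apply to each run separately, so the $\mu_k$ may also be chosen adaptively.

In Sections 3–5, $c$ and $C$ denote positive constants. They may depend on the $f_i$, on $\varphi,\overline\mu,\beta,\varepsilon_1,\underline\gamma,\overline\gamma$, and on an upper bound for $F(x_1)$. They never depend on $k$ or on the sequences $\mu_k$ and $G_k$. We omit the index $k$ when discussing one iteration.

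## 3 Step-length estimates

The first lemma is a variant of [12, Lemma 8].

**Lemma 1.** *There are numbers $b_k$ such that*
$$\underline F\le z_k\le b_k\le C,\qquad b_{k+1}\le b_k-\varepsilon_1\alpha_k\delta_k^2,\qquad b_k-z_k\le C\tau_k^{2/3}.\tag{9}$$
*In every iteration,*
$$u_is_i\le C\tau,\qquad s_iV_i\le C,\qquad V_i\le C/\tau.\tag{10}$$

**Proof.** Let $\hat\mu=2\overline\mu$. We have $B(x,z;\hat\mu)\ge z+m\hat\mu\varphi(z-\underline F)$. The right-hand side has a lower bound $\underline B$, because $\varphi'(t)\to0$ at infinity. Define
$$b(x,z;\mu)=z+\frac{\mu}{\hat\mu-\mu}\bigl(B(x,z;\hat\mu)-\underline B\bigr)=\frac{\hat\mu B(x,z;\mu)-\mu\underline B}{\hat\mu-\mu}.$$
The first expression is at least $z$ and is nondecreasing in $\mu$. The second is an affine function of $B(x,z;\mu)$ with slope at least 1.

Put $b_k=\min_zb(x_k,z;\mu_k)$. The minimum is attained at $z_k$, and (8) gives the first two claims in (9).

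Hence $s_i\le C$, and (4) applies. From $u_i\le1$ we get $s_i\ge c\tau$, and (10) follows. Finally,
$$b_k-z_k\le C\mu\Bigl(1+\sum_i|\varphi(s_i)|\Bigr)\le C\tau(1+|\log\tau|)\le C\tau^{2/3}.\qquad\square$$

The iterates therefore stay in a fixed level set, and $\|g_k\|$, $\|d_k\|$ and $\delta_k$ are bounded. We next introduce the linearized changes of the slacks and the usual Newton estimates of the multipliers:
$$\Delta_i=(\tilde g-\nabla f_i)^Td,\qquad w_i=u_i-V_i\Delta_i.$$
The numbers $w_i$ may be negative.

**Lemma 2.** *In every iteration, $e^Tw=1$ and*
$$\|d\|^2+\sum_iV_i\Delta_i^2\le C\delta^2,\qquad \tau\|g\|^2\le C\delta^2,\tag{11}$$
$$\|Aw\|\le C\delta,\qquad \sum_is_iw_i^2\le C(\delta^2+\tau).\tag{12}$$

**Proof.** The definition of $\tilde g$ gives $\sum V_i\Delta_i=0$. Hence $e^Tw=1$ and $Wd=-\sum V_i\Delta_i\nabla f_i$, so the equation $Hd=-g$ reads $Aw=-Gd$.

By (7), $\underline\gamma\|d\|^2\le\delta^2$ and $\sum V_i\Delta_i^2=\delta^2-d^TGd\le C\delta^2$. By (10), $\|g\|^2\le\|H\|\delta^2\le C\delta^2/\tau$. The last claim follows from (10) and
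$$\sum_is_iw_i^2\le2\sum_is_iu_i^2+2\max_i(s_iV_i)\sum_iV_i\Delta_i^2.\qquad\square$$

**Lemma 3.** *In every iteration, $\alpha_k\delta_k\ge c\min(\delta_k,\ell_k)$.*

**Proof.** Assume $\delta>0$. Since $|\Delta_i|\le C\|d\|$, inequality (11) gives $(1+V_i)\Delta_i^2\le C\delta^2$. On the other hand,
$$(1+V_i)s_i^2\ge s_i^2+c\mu s_i^{-p}\ge c\ell^2,$$
using the first term if $s_i\ge\ell$ and the second otherwise. Thus $\alpha|\Delta_i|\le s_i/2$ for all $i$ whenever $\alpha\le c\ell/\delta$.

Take such an $\alpha\le1$. Let $\overline G$ bound the Hessians of the $f_i$ on all segments $[x_k,x_k+d_k]$, and put
$$z'=z+\alpha\tilde g^Td+\tfrac12\overline G\alpha^2\|d\|^2.$$
Then $z'-f_i(x+\alpha d)\ge s_i+\alpha\Delta_i>0$. Since (3) is a minimum over $z$ and $\varphi$ decreases,
$$B(x+\alpha d;\mu)\le z'+\mu\sum_i\varphi(s_i+\alpha\Delta_i).$$
By (4), $\mu\varphi''\le CV_i$ on $[s_i/2,3s_i/2]$. Also $\tilde g^Td-\sum u_i\Delta_i=g^Td=-\delta^2$. Taylor's formula and (11) now give
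$$B(x+\alpha d;\mu)\le B(x;\mu)-\alpha\delta^2+C\alpha^2\delta^2.$$
So (8) holds for all $\alpha\le c\min(1,\ell/\delta)$. Backtracking loses at most the factor $\beta$. $\square$

## 4 Global convergence

For the logarithmic barrier, Lemma 3 gives a decrease of order $\sqrt\mu$ when $\delta$ is of order 1. However, $\delta$ can be of order $\sqrt\mu$ at points far from stationarity. This happens near solutions of the equations in (2) that have a negative multiplier. The guaranteed decrease is then only of order $\mu$. The next lemma, which does not involve $\mu$, confines such iterations to the vicinity of finitely many levels.

We use a theorem of Bolte, Daniilidis and Lewis [4, Theorem 3.1]. Let $\Phi:R^D\to R\cup\{+\infty\}$ be subanalytic, with a closed domain on which it is continuous. Then for every point $\zeta_0$ of the domain there are $\theta<1$ and $C$ such that
$$|\Phi(\zeta)-\Phi(\zeta_0)|^\theta\le C\|v\|$$
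for all $\zeta$ near $\zeta_0$ and all limiting subgradients $v$ at $\zeta$. The theorem is stated in [4] for critical $\zeta_0$. At other points it is immediate, because nearby subgradients are bounded away from zero.

**Lemma 4.** *Let the $f_i$ be analytic, and let $Q\subset\{(x,z):z\ge F(x)\}$ be compact. There are a finite set $Z\subset R$, an exponent $\theta\in[3/4,1)$ and a constant $C$ such that*
$$\operatorname{dist}(z,Z)^{2\theta}\le C\Bigl(\|A(x)w\|^2+\sum_i(z-f_i(x))w_i^2\Bigr)$$
*for all $(x,z)\in Q$ and all $w\in R^m$ with $e^Tw=1$.*

**Proof.** Introduce squared slack variables and the closed analytic set
$$M=\{(x,z,y):z-f_i(x)=y_i^2,\ 1\le i\le m\}.$$
Let $\Phi=z$ on $M$ and $\Phi=+\infty$ elsewhere. If $e^Tw=1$, then $\Phi$ agrees on $M$ with the smooth function $\sum w_i(f_i(x)+y_i^2)$. Therefore
$$(A(x)w,\ 0,\ 2w_1y_1,\dots,2w_my_m)$$
is a Fréchet subgradient of $\Phi$ at every point of $M$.

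The part of $M$ above $Q$ is compact. Cover it by finitely many neighbourhoods from the quoted theorem, and let $Z$ consist of the values of $\Phi$ at their centres. Since $z$ is bounded on $Q$, the exponents can be increased to a common $\theta\in[3/4,1)$. $\square$

For $\eta>0$, put $K(\eta)=\{k:\delta_k^2\ge\eta\tau_k\}$. The following proof adapts the length argument of Łojasiewicz, in the discrete forms of [1] and [10], to a changing barrier parameter.

**Theorem 1.** *Let Assumptions 1 and 2 and Condition 1 hold. For every $\eta>0$ there is a constant $C(\eta)$, independent of the sequences $\mu_k$ and $G_k$, such that Algorithm 1 satisfies*
$$\sum_{k\in K(\eta)}\bigl(\ell_k+\|x_{k+1}-x_k\|\bigr)\le C(\eta).\tag{13}$$

**Proof.** Constants may now depend on $\eta$. Let $k\in K(\eta)$.

(a) We have $\ell_k=\tau_k^{(p+1)/(p+2)}\le C\sqrt{\tau_k}\le C\delta_k$. Lemmas 2 and 3 therefore give
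$$\ell_k+\|x_{k+1}-x_k\|\le C\alpha_k\delta_k.$$

(b) By (9), the points $(x_k,z_k)$ lie in a compact set independent of the run. Lemma 4 and (12) give $\operatorname{dist}(z_k,Z)\le C\delta_k^{1/\theta}$.

The intervals $I_k=(b_k-\varepsilon_1\alpha_k\delta_k^2,\,b_k]$ are disjoint and lie in $[\underline F,b_1]$. For $t\in I_k$,
$$\operatorname{dist}(t,Z)\le C\bigl(\delta_k^{1/\theta}+\tau_k^{2/3}+\delta_k^2\bigr)\le C\delta_k^{1/\theta},$$
because $\tau_k\le C\delta_k^2$, $1/\theta\le4/3$ and $\delta_k\le C$. Consequently,
$$\varepsilon_1\sum_{k\in K(\eta)}\alpha_k\delta_k=\sum_{k\in K(\eta)}\frac{|I_k|}{\delta_k}\le C\int_{\underline F}^{b_1}\operatorname{dist}(t,Z)^{-\theta}\,dt\le C.$$
The integral is finite since $Z$ is finite and $\theta<1$. $\square$

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(a) For every $\varepsilon>0$, the sum of $\ell_k$ over the iterations with $\|g_k\|\ge\varepsilon$ is at most $C(\varepsilon)$. If $\mu_k=\mu$ is constant, there are at most $C(\varepsilon)/\ell$ such iterations.*

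*(b) If $\mu_k\to0$ and $\sum\ell_k=\infty$, then $\liminf\|g_k\|=0$ and every cluster point of $\{x_k\}$ is stationary.*

**Proof.** By (11), $\|g_k\|\ge\varepsilon$ implies $k\in K(c\varepsilon^2)$. This proves (a) and the first part of (b).

Let $\bar x$ be a nonstationary cluster point. There are $\varepsilon>0$ and a ball $U$ centred at $\bar x$ such that $\|g_k\|\ge\varepsilon$ for all large $k$ with $x_k\in U$. Otherwise a subsequence would have $x_k\to\bar x$, $g_k\to0$ and convergent multipliers, and (10) would give (2).

By (13), the steps starting in $U$ have finite total length. The iterates come arbitrarily close to $\bar x$ at arbitrarily late times, so they eventually stay in $U$. Then (a) gives $\sum\ell_k<\infty$, a contradiction. $\square$

**Corollary 2.** *Let Assumptions 1 and 2 hold and $\varphi(t)=-\log t$. Consider the approximate KKT conditions*
$$w>0,\qquad e^Tw=1,\qquad \|A(x_k)w\|\le\sqrt{\mu_k},\qquad w_i(F(x_k)-f_i(x_k))\le2\mu_k.\tag{14}$$
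*If $\mu_k=\mu$ is constant, they fail in at most $C\mu^{-1/2}$ iterations. If $\mu_k=\overline\mu k^{-2}$, they hold at some index in every interval $[k,Ck]$.*

**Proof.** Here $w_is_i=\mu(1-\Delta_i/s_i)$ and $V_i\Delta_i^2=\mu(\Delta_i/s_i)^2$. For a sufficiently small constant $\eta$ and $k\notin K(\eta)$, Lemma 2 gives $|\Delta_i|\le s_i/2$ and $\|Aw\|\le\sqrt{\mu_k}$. Hence (14) holds. Apply (13) with $\ell_k=\sqrt{\mu_k}$. $\square$

The constants obtained from Lemma 4 are not explicit, and we make no claim about their dependence on $n$ and $m$.

Most of the result survives without analyticity. For this we use Yomdin's quantitative Sard theorem [16]. Let $L$ be of class $C^r$, $r\ge2$, on a ball in $R^D$, with derivatives of order $r$ bounded by $\Lambda$. Then the values of $L$ at points where $\|\nabla L\|\le\gamma$ can be covered by $C(1+\Lambda/\gamma)^{D/r}$ intervals of length $\gamma$. The constant depends only on $D$, $r$ and the ball.

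**Theorem 2.** *Let Assumption 1 and Condition 1 hold.*

*(a) Suppose that the $f_i$ are of class $C^\infty$ and $F$ has compact level sets. Then for all $\eta,\nu>0$ and all $N$,*
$$\sum_{k\in K(\eta),\,k\le N}\ell_k\le C(\eta,\nu)\,\mu_N^{-\nu}.$$
*In particular, $\liminf\|g_k\|=0$ if $\mu_k=\overline\mu k^{-a}$ with $0<a<p+2$.*

*(b) If $p=0$ and $\sum\mu_k=\infty$, then $\liminf\|g_k\|=0$ without further assumptions.*

**Proof.** (a) For $k\le N$, (10) and (11) give $\|w\|\le\Lambda:=C\tau_N^{-1/2}$. Consider
$$L(x,z,y,v)=z+\Lambda\sum_iv_i\bigl(f_i(x)-z+y_i^2\bigr)$$
in dimension $D=n+1+2m$. The points with $x=x_k$, $z=z_k$, $y_i=\sqrt{s_i}$ and $v=w/\Lambda$ lie in a fixed ball. On this ball, the derivatives of $L$ of order $r$ are $O(\Lambda)$. At these points $L=z_k$, and (12) gives $\|\nabla L\|\le C\delta_k$ for $k\in K(\eta)$.

Divide these indices into $O(1+|\log\tau_N|)$ classes of the form $\gamma\le\delta_k<2\gamma$, where $\gamma\ge c\sqrt{\tau_N}$. In one class, Yomdin's theorem covers the values $z_k$ by $C\tau_N^{-D/r}$ intervals of length $C\gamma$. Each $I_k$ lies within $C\gamma$ of $z_k$. So the disjoint intervals $I_k$ of this class have total length at most $C\gamma\tau_N^{-D/r}$, and $\sum\alpha_k\delta_k\le C\tau_N^{-D/r}$ over the class.

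Now use part (a) of the proof of Theorem 1 and take $r$ large. The last assertion follows on taking $\nu$ small, since $\sum_{k\le N}\ell_k\asymp N^{1-a/(p+2)}$.

(b) If $\|g_k\|\ge\varepsilon$ for all large $k$, Lemmas 2 and 3 give $\alpha_k\delta_k^2\ge c(\varepsilon)\mu_k$. This contradicts (9). $\square$

Part (b) covers the update in Procedure A of [12], which gives $\sum\mu_k=\infty$ whenever $\|g_k\|$ stays bounded away from zero.

## 5 Smoothing method

The exponential smoothing method [14], [15] uses
$$S(x;\mu)=\mu\log\sum_i\exp(f_i(x)/\mu)=\min_z\Bigl(z+\mu\sum_i\exp\bigl(-(z-f_i(x))/\mu\bigr)\Bigr)-\mu.$$
The minimizer is $z=S(x;\mu)$. Formulas (6) hold for $S$ with $u_i=\exp(-s_i/\mu)$ and $V_i=u_i/\mu$, so Algorithm 1 applies with $S$ in place of $B$.

**Theorem 3.** *Under Assumptions 1 and 2, Theorem 1 and Corollary 1 hold for the smoothing method with $\tau_k=\ell_k=\mu_k$.*

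**Proof.** The function $S$ is nondecreasing in $\mu$, and $F\le S\le F+\mu\log m$. Hence (9) holds with $b_k=z_k$. The inequalities (10) follow from $te^{-t}\le1$, and Lemma 2 is unchanged.

In Lemma 3, the bound $|\Delta_i|\le C\delta$ gives $\alpha|\Delta_i|\le\mu$ for $\alpha\le c\mu/\delta$. Over such a step, the second derivative of $\mu\exp(-s/\mu)$ stays below $3V_i$. The same Taylor estimate therefore applies. The proofs of Theorem 1 and Corollary 1 use only these facts, Lemma 4, and $\ell\le C\sqrt\tau$. $\square$

## 6 Worst-case examples

Write $x=(\xi,v)$ and consider
$$f_{1,2}(x)=\pm\xi+\tfrac12(\xi^2+v^2).\tag{15}$$
Assumptions 1 and 2 hold, and the origin is the only stationary point. Zigzagging of the gradient method across a kink of this type is well known; see [2]. We show that Newton's method on the barrier function can zigzag with amplitude of order $\ell$.

For this problem, $B=h(\xi)+\frac12(\xi^2+v^2)$, where $h$ depends on $\mu$ and is even and convex, with $|h'|\le1$. For $\xi>0$,
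$$h'=1-2u_2,\qquad h''=\frac{4V_1V_2}{V_1+V_2},\qquad s_2=s_1+2\xi.$$
Since $u_1\ge1/2$, we have $s_1\asymp\tau$ and $V_1\asymp1/\tau$. Also $\tau/\ell\to0$ as $\mu\to0$. Hence, as $\mu\to0$,
$$\begin{aligned}&h'(\xi)\to1,\quad h''(\xi)=O(1)&&\text{uniformly for } c\ell\le\xi\le1,\\ &h''(\xi)=2^{-p}\mu\,\xi^{-p-2}(1+o(1))&&\text{uniformly for } c\ell\le\xi\le C\ell.\end{aligned}\tag{16}$$

The first result concerns exact Hessians, which here means $G_k=I$. It covers the default line search of [12], which has $\beta=1/2$ and $\varepsilon_1=10^{-4}$.

**Theorem 4.** *Let Condition 1 hold, $\beta=1/2$ and $\varepsilon_1\le1/100$. There are $q\in(0,1)$ and $c_0,v_*>0$ with the following property. Take any finite or infinite sequence with $q\mu_k\le\mu_{k+1}\le\mu_k$ and $\sum\ell_k\le c_0$. Then from some $x_1$ with $\|x_1\|\le1$, Algorithm 1 with $G_k=I$, applied to (15), gives $v_k\ge v_*$ and $\|g_k\|\ge1/2$ for all indices of the sequence.*

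**Proof.** (a) *Scaling.* Put $\lambda=(2^{1-p}v_*^2\mu)^{1/(p+2)}$. Consider a point $x=(\lambda t,v)$ with $v_*\le v\le(1+\epsilon)v_*$, and a step-length $\alpha=\kappa\lambda/v_*^2$. The Newton direction is
$$d=\Bigl(-\frac{h'+\xi}{1+h''},\,-v\Bigr).$$
Write $x+\alpha d=(-\lambda t^+,(1-\alpha)v)$. The number $t^+$ does not depend on $v$.

Let $t$, $\kappa$ and, in the last three formulas, $t^+$ range over a fixed compact subset of $(0,\infty)$. Then (16) gives
$$\begin{aligned}t^+&=2\kappa t^{p+2}-t+E,\\ \alpha\delta^2/\lambda&=t+t^++\kappa+E,\\ (B(x+\alpha d)-B(x))/\lambda&=t^+-t-\kappa+E,\\ (B(x+2\alpha d)-B(x))/\lambda&=2(t^+-\kappa)+E.\end{aligned}\tag{17}$$
The errors $E$ can be made uniformly as small as we wish. To do so, first choose $v_*$ small, and then choose $\epsilon$ and an upper bound $\mu_0$ for $\mu$ small.

(b) *The limiting Armijo test.* Suppose that $t^+=2\kappa t^{p+2}-t$, with $\kappa\in[1/2,1]$ and $t,t^+\in[1,2^{1/(p+1)}]$. We claim that $t^+-t\le4\kappa/5$.

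We may assume $r=t^+/t>1$. Then $t^{p+1}\le2/r$, so $1+r=2\kappa t^{p+1}\le4\kappa/r$. Also $t^+-t\le2(r-1)/r$. With $y=r-1$, we obtain
$$\frac{t^+-t}{\kappa}\le\frac{8y}{r^2(1+r)}\le\frac{8y}{2+5y+4y^2}\le\frac45.$$
It follows that
$$t^+-t-\kappa+\tfrac1{100}(t+t^++\kappa)\le-\tfrac1{20}.\tag{18}$$

(c) *One step.* Take a small $\rho>0$ and arrange that $|E|\le\rho/2$. Put $T=(2/(1-2\rho))^{1/(p+1)}$. For $\mu\le\mu_0$, let $\alpha$ be the power of $1/2$ for which
$$(1-\rho)/2<\kappa\le1-\rho.$$
We have $\alpha\le1/2$ if $\mu_0$ is small.

The expression $2\kappa t^{p+2}-t$ is at most $1-2\rho$ at $t=1$ and at least $T+2\rho$ at $t=T$. By continuity, every $t^+\in[1-\rho/2,T]$ is attained from some $t\in[1,T]$.

For such a pair, the last formula in (17) shows that the step $2\alpha$ increases $B$. By convexity, all longer steps do too. If $\rho$ is small enough, (18) and compactness show that $\alpha$ passes the test (8). So the line search selects exactly $\alpha$. By symmetry, the same holds for $\xi<0$.

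(d) *The whole run.* Let $\lambda_k$ and $\alpha_k$ correspond to $\mu_k$. For $q$ close to 1,
$$\lambda_{k+1}[1,T]\subset\lambda_k[1-\rho/2,T].$$
Take $v_1=(1+\epsilon)v_*$. For small $c_0$ we have $\mu_1\le\mu_0$, and the numbers $v_{k+1}=(1-\alpha_k)v_k$ stay above $v_*$.

With the $\alpha_k$ prescribed, each $\xi_k$ is a continuous function of $\xi_1$. Consider the set of $\xi_1$ for which $|\xi_k|\in\lambda_k[1,T]$ for all $k\le N$. It is compact, and applying (c) backwards shows that it is nonempty. These sets decrease with $N$, so they have a common point. From that point the algorithm takes the prescribed steps. Finally, $\|g_k\|\ge|h'(\xi_k)|\ge1/2$ by (16). $\square$

A constant sequence gives $\lfloor c_0/\ell\rfloor$ such iterations. Thus the counts in Corollaries 1 and 2 have the right order. If the matrices may vary, the restrictions on the line search and on $\mu_{k+1}/\mu_k$ can be dropped.

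**Theorem 5.** *Let Condition 1 hold, let $\beta,\varepsilon_1\in(0,1)$, and let $\mu_k$ be any nonincreasing sequence with $\sum\ell_k<\infty$. There are $x_1$, $\underline\gamma$, $\overline\gamma$ and matrices satisfying (7) for which Algorithm 1, applied to (15), converges to the nonstationary point $(0,1)$.*

**Proof.** Choose $\omega$ with
$$2\varepsilon_1<(1-\varepsilon_1)\omega<2\varepsilon_1+2(1-\beta).$$
For $q<1$ close to 1, put $y_k=\max_{j\le k}q^{k-j}\ell_j$. Then $y_k\ge\ell_k$, $qy_k\le y_{k+1}\le y_k$, and $\sum y_k<\infty$. For large $k$, define
$$\xi_k=(-1)^ky_k,\qquad v_k=\Bigl(1+2\omega\sum_{j\ge k}y_j\Bigr)^{1/2}.$$

Let $\alpha_k$ be the power of $\beta$ in $(\beta y_k,y_k]$, and put $d_k=(x_{k+1}-x_k)/\alpha_k$. Define a diagonal matrix $H_k$ by $H_kd_k=-g_k$. By (16), its entries lie between positive constants, and $G_k=H_k-W_k$ is bounded.

For $\sigma\in\{1,1/\beta\}$, up to errors $(o(1)+O(1-q))y_k$, we have
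$$\alpha_k\delta_k^2=(2+\omega)y_k,\qquad B(x_k+\sigma\alpha_kd_k)-B(x_k)=(2\sigma-2-\omega\sigma)y_k.$$
Without the errors, test (8) for $\sigma\alpha_k$ reads
$$2\varepsilon_1+2(1-1/\sigma)\le(1-\varepsilon_1)\omega.$$
This holds strictly for $\sigma=1$ and fails strictly for $\sigma=1/\beta$. By convexity, the line search selects $\alpha_k$ for all $k\ge k_0$, provided $q$ is close enough to 1 and $k_0$ is large.

For $k<k_0$, work backwards with $G_k=\gamma I$. If $\gamma$ is large, the direction $d(x)$ has norm at most 1 on the closed unit ball about $x_{k+1}$, and the unit step is accepted there. Brouwer's theorem gives a point $x_k$ with $x_k=x_{k+1}-d(x_k)$. $\square$

Corollary 1 and Theorem 5 together answer our question.

**Corollary 3.** *Let Condition 1 hold, and let $\mu_k$ be nonincreasing with limit zero. The following are equivalent.*

*(a) $\sum_k\mu_k^{1/(p+2)}=\infty$.*

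*(b) For every problem satisfying Assumptions 1 and 2, and all $x_1,\underline\gamma,\overline\gamma$, every run of Algorithm 1 has only stationary cluster points.*

In Theorem 5, the directions are uniformly descent and gradient-related, yet the decrease of $B$ tends to zero while $\|g_k\|$ does not. So the constant in inequality (33) of [12] must in general depend on a lower bound for $\mu$. The proof of [12, Theorem 1] uses that inequality as $\mu_k\to0$, which is why we have not relied on that theorem.

**Theorem 6.** *Theorems 4 and 5 hold for the smoothing method with $\ell_k$ replaced by $\mu_k\log(2+1/\mu_k)$.*

**Proof.** Now $h'=\tanh(\xi/\mu)$ and $h''=\mu^{-1}\cosh^{-2}(\xi/\mu)$. For $\xi\ge\mu\log(2+1/\mu)$, we have $h'\to1$ and $h''\le4\mu$. This is all that the proof of Theorem 5 needs.

For Theorem 4, take $v_*=1/4$, $\lambda=\frac12\mu\log(1/\mu)$ and $\kappa\in(1/3,2/3]$. The last three formulas in (17) remain valid, with $E\to0$ as $\epsilon,\mu\to0$. Since $h''(\lambda t)\sim4\mu^{t-1}$, for small $\mu$ we have $t^+<0$ at $t=0.9$ and $t^+>4$ at $t=1.1$.

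So every $t^+\in[0.8,1.1]$ is attained from some $t\in[0.9,1.1]$. For these values $t^+-\kappa\ge2/15$, and (18) holds. Part (d) of that proof applies with these intervals and $q=0.9$. $\square$

This completes Table 1. The next example, whose level sets are unbounded, shows that the condition $\sum\mu_k=\infty$ in Theorem 2(b) cannot be weakened under Assumption 1 alone. It uses the interpolation technique of [5].

**Theorem 7.** *Let $p=0$, and let $\mu_k$ be nonincreasing with $\sum\mu_k<\infty$. There is a problem with $n=m=2$, satisfying Assumption 1, on which Algorithm 1 with $G_k=I$ and $x_1=0$ has $\|g_k\|\ge3/2$ for all $k$.*

**Proof.** At points where $f_1=f_2$, we have $u=(1/2,1/2)$. There $V_1=V_2=\hat V_k\asymp1/\mu_k$, and this value depends only on $\mu_k$. Put
$$\rho_k=\frac3{2+\hat V_k},\qquad \omega_k=\sqrt{\mu_k}+\frac1k,\qquad D_k=\tfrac32\rho_k+\omega_k^2.$$
Define $\xi_{k+1}=\xi_k-\rho_k$ and $v_{k+1}=v_k+\omega_k$. The $\xi_k$ are bounded, $v_k\to\infty$, and $\sum\omega_k^2<\infty$.

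For $i=1,2$, construct $\psi_i$ by quintic Hermite interpolation from $\psi_i(0)=0$ and
$$\psi_i(v_{k+1})-\psi_i(v_k)=i\rho_k-D_k,\qquad \psi_i'(v_k)=-\omega_k,\qquad \psi_i''(v_k)=0.$$
On the $k$th interval, which has length $\omega_k$, the increment is $O(\omega_k^2)$ and the end slopes are $O(\omega_k)$. Hence $\psi_i$ and its first two derivatives are bounded. Extend it to $v<0$ with the same properties.

Let $\chi$ be a smooth compactly supported function equal to the identity near $[\inf\xi_k,0]$. Put $f_i=i\chi(\xi)+\psi_i(v)$.

At $x_k=(\xi_k,v_k)$ we have $f_1=f_2$, $g_k=(3/2,-\omega_k)$ and $H_k=\operatorname{diag}(1+\hat V_k/2,1)$. Thus $d_k=(-\rho_k,\omega_k)$ and $\delta_k^2=D_k$. The unit step decreases both $f_i$, and hence $B$, by exactly $D_k$. It is therefore accepted. $\square$

Finally, the elimination of $z$ is essential. Without it, summable parameters can cause failure even for one quadratic function.

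**Theorem 8.** *Apply Newton's method in $(x,z)$, with Armijo backtracking and $\varepsilon_1\le1/3$, to $z-\mu_k\log(z-x^2)$. Start at $x_1=1$, $z_1=1+\mu_1^2$. There is $c_0>0$ such that $x_k^2\ge1/2$ throughout every finite or infinite sequence with $1\le\mu_k/\mu_{k+1}\le1.05$ and $\sum\mu_k\le c_0$.*

**Proof.** Put $s=z-x^2$, $r=s/\mu$ and $\sigma=x^2s/\mu^2$. The Newton equations give $\Delta x=-rx$ and $\Delta z-2x\Delta x=s(1-r)$. The unit step therefore gives
$$x^+=(1-r)x,\qquad s^+=s(2-r-\sigma),\qquad \sigma^+=(1-r)^2\sigma(2-r-\sigma)(\mu/\mu^+)^2.$$
The predicted decrease $\delta^2$ and the actual decrease are, respectively,
$$\mu\bigl((1-r)^2+2\sigma\bigr),\qquad \mu\bigl(2\sigma+\log(2-r-\sigma)-r(1-r)\bigr).$$

Suppose that $\sigma\in[0.8,1.2]$ and $x^2\ge1/2$, as is true initially. Then $r=\sigma\mu/x^2\le3c_0$. For small $c_0$, the actual decrease exceeds $1.3\mu$, while $\delta^2\le3.4\mu$. So the unit step is accepted.

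Since $\sigma(2-\sigma)\in[0.96,1]$, we again have $\sigma^+\in[0.8,1.2]$. Also $(x^+)^2\ge x^2-2\sigma\mu\ge x^2-3\mu$. Induction completes the proof if $c_0\le1/6$. $\square$

With $\mu$ fixed, the method without elimination thus needs $\Omega(1/\mu)$ iterations on this example. With the elimination, Corollary 2 gives $O(\mu^{-1/2})$ on every problem satisfying Assumptions 1 and 2.
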